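# The Optimal Condition-Number Exponent of Spectral Methods for Positive Definite Sparse Covariance Estimation Is 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xia, and Zhao solve positive definite sparse covariance estimation by a dual proximal gradient method (DPGM) using $O(\kappa\log(1/\epsilon))$ eigendecompositions. Here $\kappa=\rho^2d^2/\tau$, where $d$ is the dimension, $\rho$ bounds the penalty weights, and $\tau$ is the barrier weight. We determine how far this count can be reduced. Near the solution, DPGM can need $\Omega(\kappa)$ iterations to reduce its error by a constant factor, and its momentum variants with bounded coefficients can need $\Omega(\min\{d,\sqrt\kappa\})$. The square root is not the true limit. We consider deterministic methods built from matrix functions, linear combinations, inner products, and entrywise operations on penalized entries. For $d\le\kappa\le d^{5/2}$ and accuracy $\epsilon=\kappa^{-5}$, we prove that $\widetilde\Theta(\kappa^{2/5})$ matrix-function evaluations are necessary and sufficient in the worst case. For fixed tuning parameters this is $\widetilde\Theta(d^{4/5})$. The lower bound uses weights in $\{0,\rho\}$. The upper bound holds on every instance, but it counts matrix functions and is not a running-time bound.

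## 1 Introduction

A useful estimate of a large covariance matrix often has to be both sparse and positive definite. Rothman (2012) obtained both properties through the positive definite sparse covariance estimation (PDSCE) problem
$$\min_{\Sigma\succ0}\ F(\Sigma)=\tfrac12\|\Sigma-S\|_{\mathsf F}^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$
Here $S\succeq0$, $\tau>0$, and $W$ is symmetric with entries in $[0,\rho]$. We write $\widehat\Sigma$ for the solution and $\kappa=\rho^2d^2/\tau$. We call $\Sigma$ *$\epsilon$-accurate* if $\|\Sigma-\widehat\Sigma\|_{\mathsf F}\le\epsilon\rho d$.

Algorithms for (1) include block coordinate minimization (Rothman 2012), the proximal Newton method (Kyrillidis et al. 2014), and the proximal gradient method (Wei and Zhao 2023). Li, Xia, and Zhao apply projected gradient ascent to the dual, as Dalal and Rajaratnam (2014) did for the graphical lasso. Their method, DPGM, takes $O(\kappa\log(1/\epsilon))$ iterations, each with one eigendecomposition. Dual acceleration (Beck and Teboulle 2014) with restarts lowers this to $O(\sqrt\kappa\log(1/\epsilon))$.

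Classical lower bounds do not say whether these rates are optimal, because their hard functions are not of the form (1). Moreover, the box constraint of the dual limits how many large eigenvalues the primal Hessian can have. Large outlying eigenvalues are cheaper to remove than small ones (Axelsson and Lindskog 1986), and passing to the dual turns the former into the latter. Table 1 shows the consequence: projected dual methods are polynomially suboptimal.

| Methods | Upper bound | Lower bound |
|---|---|---|
| DPGM, steps at most 4 | $O(\kappa\log\frac1\epsilon)$ (known) | $\Omega(\kappa)$ per constant-factor contraction (Theorem 3) |
| Projected dual methods | $O(\sqrt\kappa\log\frac1\epsilon)$ (known) | $\Omega(\min\{d,\sqrt\kappa\})$ per constant-factor contraction (Theorem 3) |
| Spectral methods (Definition 1) | $O(\kappa^{2/5}\log^{9/5}\kappa\,\log\frac1\epsilon)$ (Theorem 8) | $\Omega(\min\{d,\kappa^{2/5}\log^{4/5}\frac1\epsilon\})$ for $\kappa\ge d$, $\epsilon\le\kappa^{-5}$ (Theorem 4) |

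*Table 1: Worst-case numbers of matrix-function evaluations, for large $d$ and $\kappa$.*

The closest earlier result is due to Liu et al. (2023). For unconstrained quadratics whose Hessian has bounded Frobenius norm, their upper and lower bounds also have exponent $2/5$. Their nonquadratic bounds, and the related $k^{-5/2}$ rate of Jiang and Mokhtari (2023), concern smooth objectives and carry additional polynomial factors. We must instead realize the lower bound within (1), and attain it globally despite the nonsmooth penalty and the changing Hessian.

Our lower bounds use the Chebyshev weights of Greenbaum (1979) and the resisting oracle of Nemirovsky (1992); see Dereziński, Epperly, and Meyer (2026) for recent matrix–vector lower bounds. Our algorithm either decreases the objective or finds a cut with a large margin, a dichotomy that also appears in Obozov and Gasnikov (2026). We control the Hessians by matrix Rademacher–Menshov chaining (cf. Defant and Junge 2004).

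## 2 Preliminaries

### Notations

An unmarked norm is Euclidean or Frobenius. The operator $Z\otimes Z$ acts on symmetric matrices by $X\mapsto ZXZ$, and $\|X\|_{\mathcal M}^2=\langle X,\mathcal MX\rangle$. We write $g(X)=\|W\circ X\|_1$ and $F^*=F(\widehat\Sigma)$. An entry is *penalized* if $W_{ij}>0$.

Dividing $S$, $W$, and $\Sigma$ by $\sqrt\tau$ preserves $\kappa$ and $\epsilon$. **From now on, $\tau=1$ and $R=\rho d=\sqrt\kappa$.** In particular, $\|W\|\le R$.

### Optimality and duality

Let $J(x)=(x+\sqrt{x^2+4})/2$, so that $J(-x)=1/J(x)=J(x)-x$. A matrix $\widehat\Sigma\succ0$ solves (1) exactly when
$$\widehat\Sigma-\widehat\Sigma^{-1}=S-\widehat\Gamma\quad\text{for some }\widehat\Gamma\in\partial g(\widehat\Sigma). \tag{2}$$
Then $\widehat\Sigma=J(S-\widehat\Gamma)$. On symmetric matrices, both $J$ and $S\mapsto\widehat\Sigma$ are proximal maps and hence nonexpansive. The derivative of $J$ at $X$ is $(I+Z\otimes Z)^{-1}$, where $Z=J(-X)$.

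The dual objective $h$ has gradient $\nabla h(\Gamma)=J(S-\Gamma)$. Its feasible set is the box $|\Gamma_{ij}|\le W_{ij}$, with projection $\mathcal P_W$. DPGM iterates $\Gamma_{t+1}=\mathcal P_W(\Gamma_t+\eta_t\nabla h(\Gamma_t))$. For feasible $\Gamma$ and $R\ge1$,
$$\|J(S-\Gamma)^{-1}\|_{\rm op}\le J(R)\le2R. \tag{3}$$

The condition number in the analysis of Li, Xia, and Zhao is $(1+\alpha^{-2})/(1+\beta^{-2})$, where $\alpha=J(\lambda_{\min}(S)-R)$ and $\beta=J(\lambda_{\max}(S)+R)$. It is $\Theta(\kappa)$ if $R\ge1$ and $\lambda_{\min}(S)\le R/2$, as on all our hard instances.

### Cost model

**Definition 1.** A *spectral method* is a deterministic algorithm that knows $W$ and stores symmetric matrices, initially $I$ and $S$. At no cost, it may:

- form linear combinations of stored matrices;
- apply any one function entrywise to $W$ and the stored matrices on the penalized entries, with zeros elsewhere;
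- read penalized entries and inner products of stored matrices, and compute arbitrarily with the numbers read.

In one *spectral step*, it learns the eigenvalues of a stored $X$ and stores $\varphi(X)$ for a scalar function $\varphi$ of its choice. Its output is a stored matrix.

Box projection and soft thresholding are free. An inverse, a determinant, or an evaluation of $J$ costs one step. Products $XYX$ cost $O(1)$ steps, since
$$\{X,Y\}:=XY+YX=\tfrac12\big((X+Y)^2-(X-Y)^2\big),\qquad 2XYX=\{X,\{X,Y\}\}-\{X^2,Y\}.$$
The model thus contains the iterations of DPGM, proximal gradient, ADMM, their accelerated variants, and proximal Newton with a first-order inner solver. It does not contain row-by-row coordinate methods.

## 3 Planted Solutions and Eigenvalue Bounds

Both lower bounds start from instances whose solutions are explicit.

**Lemma 2.** *Let $C\succeq0$ and $K\succeq0$ be block diagonal for the same partition. Suppose $C_{ij}\ne0$ at every penalized entry inside a block. Put $\Gamma^0=W\circ\operatorname{sign}(C)$ and $S^0=\Lambda C+K$. For all large $\Lambda$, the matrix $\Sigma^0=J(S^0-\Gamma^0)$ has the signs of $C$ on penalized entries, and $(\Sigma^0,\Gamma^0)$ satisfies (2) for $S^0$.*

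*Proof.* The matrix $\Sigma^0$ is block diagonal. Since $0<J(x)-x\le1$ for $x\ge0$, we have $\|\Sigma^0-\Lambda C\|\le\|K-\Gamma^0\|+\sqrt d$. The signs therefore agree for large $\Lambda$, which gives $\Gamma^0\in\partial g(\Sigma^0)$. ∎

A *pentagon block* of size $5q$ is indexed by $\mathbb Z_5\times\mathbb Z_q$. It has
$$C_{(a,i),(b,j)}=\cos\frac{2\pi(a-b)}5,$$
with weight $\rho$ off the diagonal and $0$ on it. Its constant unit vector $u$ satisfies
$$Cu=0,\qquad\Gamma^0u=\rho(q-1)u. \tag{4}$$
Unused indices will always form singleton blocks with $C_{ii}=1$.

Take $d\ge40$, $K=0$, and one pentagon block with $q=\lfloor d/10\rfloor$. Then $\rho(q-1)\ge R/20$, so $\lambda_{\min}(\widehat\Sigma)\le20/R$. For $R\ge1$, the eigenvalue bound $\alpha\ge1/(R+1)$ of Li, Xia, and Zhao is therefore sharp up to a constant.

## 4 Lower Bounds for PDSCE

### Projected Dual Methods

A *projected dual method with bound $B$* has the form
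$$\Theta_t=\sum_{s\le t}b_{ts}\Gamma_s,\qquad\Gamma_{t+1}=\mathcal P_W\Big(\sum_{s\le t}a_{ts}\Gamma_s+\sum_{s\le t}\eta_{ts}\nabla h(\Theta_s)\Big).$$
We require $\sum_sa_{ts}=\sum_sb_{ts}=1$ and $\sum_s\eta_{ts}\ge1/B$. All coefficients have magnitude at most $B$ and may be chosen adaptively. Heavy-ball and restarted FISTA are examples.

**Theorem 3.** *Let $\min\{d,\sqrt\kappa\}\ge80$ and $W=\rho(\mathbf 1\mathbf 1^\top-I)$. There is a singular $S\succeq0$ with the following properties.*

1. *For every $t$ there is a feasible $\Gamma_0\ne\widehat\Gamma$ from which DPGM, with any steps in $(0,4]$, satisfies*
$$\|\Gamma_t-\widehat\Gamma\|\ge\tfrac12(1-3200/\kappa)^t\,\|\Gamma_0-\widehat\Gamma\|.$$
2. *For every $B$ there is a feasible $\Gamma_0\ne\widehat\Gamma$ from which every projected dual method with bound $B$ satisfies*
$$\|\Gamma_t-\widehat\Gamma\|\ge\tfrac13\|\Gamma_0-\widehat\Gamma\|\qquad\text{for all }t\le\min\{d,\sqrt\kappa\}/80.$$

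The step size prescribed by Li, Xia, and Zhao is at most $4$, because $\beta\ge1$.

*Proof.* Let $k=\lfloor\min\{d,\sqrt\kappa\}/80\rfloor$, $\lambda_0=800/\kappa$, and
$$\lambda_j=\lambda_0+(\tfrac12-\lambda_0)\sin^2\frac{j\pi}{2k},\qquad0\le j\le k.$$
Take a pentagon block with $q=\lfloor d/10\rfloor$ and constant unit vector $u$. Put $z=J(\rho(q-1))\ge R/20$.

For each $j$, put $\zeta_j=(\lambda_j^{-1}-1)/z$ and add a pentagon block with $q_j=1+\lceil\zeta_j/\rho\rceil$ and constant unit vector $u_j$. These blocks fit, because $\lambda_j\ge j^2/(4k^2)$ gives
$$5\sum_jq_j\le10(k+1)+\frac{100d}\kappa\Big(\frac\kappa{800}+7k^2\Big)\le\frac d2.$$
Choose $c_j\ge0$ with $J(\rho(q_j-1)-c_j)=\zeta_j$. Apply Lemma 2 with $K=\sum_jc_ju_ju_j^\top$, and let $S=S^0$. Then $Su=0$.

By (4), $Z=\widehat\Sigma^{-1}$ satisfies $Zu=zu$ and $Zu_j=\zeta_ju_j$. Thus $E_j=uu_j^\top+u_ju^\top$ is an eigenvector of $\mathcal L=(I+Z\otimes Z)^{-1}$ with eigenvalue $\lambda_j$.

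Start from $\Gamma_0=\widehat\Gamma+\delta E$ with $E\in\operatorname{span}\{E_j\}$. We claim that, over any fixed horizon and for small $\delta$, the error vanishes inside the blocks and
$$\Gamma_t-\widehat\Gamma=\delta\,p_t(\mathcal L)E+O(\delta^2),\qquad\deg p_t\le t,\quad p_t(0)=1,$$
uniformly over the admissible coefficients.

This follows by induction. On a penalized entry inside a block, the gradient combination equals $(\sum_s\eta_{ts})\widehat\Sigma_{ij}+O(\delta\sum_s|\eta_{ts}|)$. It points out of the box, so the projection returns $\widehat\Gamma_{ij}$. Between blocks, all entries are $O(\delta)$ and the projection is inactive. There the claim follows from $\nabla h(\widehat\Gamma+X)=\widehat\Sigma-\mathcal LX+O(\|X\|^2)$.

For part 1, take $E=E_0$ and note that $p_t(\lambda_0)\ge(1-4\lambda_0)^t$.

For part 2, let $\ell_j$ be the Lagrange polynomials of the nodes $\lambda_j$. Put $w_j=|\ell_j(0)|$ and $E=\sum_j\sqrt{w_j}E_j$. The nodes are the extrema of the degree-$k$ Chebyshev polynomial on $[\lambda_0,1/2]$, and the numbers $\ell_j(0)$ alternate in sign. Hence
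$$\sum_jw_j=T_k\Big(\frac{1+2\lambda_0}{1-2\lambda_0}\Big)\le\cosh(4k\sqrt{\lambda_0})\le\cosh\sqrt2<2.2.$$
Cauchy–Schwarz applied to $1=\sum_j\ell_j(0)p_t(\lambda_j)$ gives $\|p_t(\mathcal L)E\|\ge\|E\|/2.2$ for $t\le k$. Taking $\delta$ small proves both parts. ∎

### General Spectral Methods

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge d$ and $1\le k\le c_0d$. There is a zero-diagonal $W$ with entries in $\{0,\rho\}$ such that every spectral method using at most $k$ steps has error*
$$\|\Sigma-\widehat\Sigma\|\ge\frac{\rho d}{2300\,\kappa^4}\exp\Big(-\frac{C_0k^{5/4}}{\sqrt\kappa}\Big)$$
*on some $S\succeq0$ with constant diagonal and $\lambda_{\min}(S)\le1$. Consequently, for large $d$ and $\epsilon\le\kappa^{-5}$, an $\epsilon$-accurate output requires $\Omega(\min\{d,\kappa^{2/5}\log^{4/5}(1/\epsilon)\})$ steps.*

Since the diagonal is constant, the usual initialization $\operatorname{diag}(S)$ is available to the method. Zero weights occur in practice when nonconvex penalties are handled by reweighting.

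*Proof.* We hide an orthogonal matrix $Q$ in $S$. A spectral step reveals only two matrix–vector products, while $\widehat\Sigma$ contains the solution of an ill-conditioned linear system in $Q$.

**Step 1: the instance.** Let $n$ be the least power of two with $n\ge8k+2$, so $n\le20k$. Put $q=\lfloor d/10\rfloor$ and $p=\lfloor d/(16n)\rfloor$. Use disjoint index sets $A$, $D=D_1\cup D_2$, and $T=T_1\cup T_2$, with
$$|A|=5q,\qquad|D_i|=2np,\qquad|T_i|=n.$$
Place a pentagon block on $A$, with constant unit vector $u$. Given a Hadamard matrix $H_n$, define on $D$
$$\Psi=I_2\otimes\begin{pmatrix}0&H_n\\H_n^\top&0\end{pmatrix}\otimes\mathbf 1_p\mathbf 1_p^\top.$$
Its eigenvalues lie in $\{0,\pm b\}$, where $b=p\sqrt n\ge d/(32\sqrt n)$. Let the $2n$ columns of $\Phi=\operatorname{diag}(\Phi_1,\Phi_1)$ be an orthonormal basis of its $b$-eigenspace. For $Q\in O(2n)$, define the block of $C$ on $D\cup T$ as
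$$\begin{pmatrix}I+\Psi/b&-\sqrt2\,\Phi Q^\top\\-\sqrt2\,Q\Phi^\top&I\end{pmatrix}.$$
On vectors $(\Phi x,Qy)$, this matrix acts on the pair $(x,y)$ by $C_2=\left(\begin{smallmatrix}2&-\sqrt2\\-\sqrt2&1\end{smallmatrix}\right)$. On the orthogonal complement it acts by $I+\Psi/b$. It is therefore positive semidefinite, and its diagonal is one.

Give weight $\rho$ to the off-diagonal entries of $A\times A$, to the support of $\Psi$, and to $A\times(D_1\cup T_1)$ and its transpose. All other weights are zero. Apply Lemma 2 with $K=I$; the threshold for $\Lambda$ does not depend on $Q$.

Let $Z=(\Sigma^0)^{-1}$. Then $Zu=zu$ with $z=J(\rho(q-1)-1)$. On vectors $(\Phi x,Qy)$, the matrix $Z$ acts by the $2\times2$ matrix
$$\zeta=J\big(\operatorname{diag}(\rho b,0)-I-\Lambda C_2\big).$$
The kernel of $C_2$ is spanned by $(1,\sqrt2)$. Thus, as $\Lambda\to\infty$,
$$z\zeta\to\frac\chi3\begin{pmatrix}1&\sqrt2\\\sqrt2&2\end{pmatrix},\qquad\chi=z\,J(\rho b/3-1).$$
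For small $c_0$, the assumption $R^2\ge d$ gives $R\ge800$ and $\rho b\ge6$. Hence $\chi\ge(R/40)(\rho b/6)\ge\max\{20,\kappa/(7680\sqrt n)\}$. Define
$$\omega=\frac{z^2\zeta_{12}^2}{(1+z\zeta_{11})(1+z\zeta_{22})}<1,\qquad s=\sqrt{1-\omega},\qquad\theta=\frac{1-s}{1+s}.$$
The limit of $s^2$ is $(1+\chi)/((1+\chi/3)(1+2\chi/3))<5/\chi$. Fix $\Lambda$ large enough that $s^2\le5/\chi\le1/4$. Then
$$\theta\ge e^{-3s},\qquad s=O(k^{1/4}/\sqrt\kappa). \tag{5}$$

Index $\mathbb R^n$ by $\mathbb Z_n$, and write $\iota x=(0,x)\in\mathbb R^{2n}$. Put $v=\Phi\iota e_0$, $m=4k+1$, and $\delta=\theta^m/(230R^5)$. The input is
$$S=S^0+\delta(uv^\top+vu^\top).$$
It is positive semidefinite because $S^0\succeq I$. Its diagonal is constant, and $u^\top Su=1$.

**Step 2: the solution.** Let $Q_{22}=\iota^\top Q\iota$, and define $x,y\in\mathbb R^n$ by
$$(1+z\zeta_{11})x+z\zeta_{12}Q_{22}^\top y=e_0,\qquad z\zeta_{12}Q_{22}x+(1+z\zeta_{22})y=0.$$
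Eliminating $y$ gives
$$x=(1+z\zeta_{11})^{-1}(I-\omega Q_{22}^\top Q_{22})^{-1}e_0. \tag{6}$$
The vector $w=(\Phi\iota x,\iota y)$ is supported on $D_2\cup T_2$. The two equations say that $\gamma=v-(I+zZ)w$ is supported on $D_1\cup T_1$. Therefore $\|w\|^2\le\langle w,v\rangle$, so $\|w\|\le1$. By (3), $\|\gamma\|\le\|zZw\|\le4R^2$.

Put $\Delta=uw^\top+wu^\top$ and
$$\Sigma'=\Sigma^0+\delta\Delta,\qquad\Gamma'=\Gamma^0+\delta(u\gamma^\top+\gamma u^\top).$$
Then $\Sigma'\succeq I/(4R)$, and $\Sigma'$ agrees with $\Sigma^0$ on all penalized entries. The new entries of $\Gamma'$ lie at penalized zeros of $\Sigma'$ and have magnitude at most $8\delta R^2/\sqrt d\le\rho$. Thus $\Gamma'\in\partial g(\Sigma')$.

By (2), $\Sigma'$ is the exact solution for the input $S'=\Sigma'-\Sigma'^{-1}+\Gamma'$. The definition of $\gamma$ and the resolvent identity give
$$S-S'=\Sigma'^{-1}-Z+\delta Z\Delta Z=\delta^2Z\Delta Z\Delta\Sigma'^{-1}.$$
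This matrix has norm at most $23\delta^2R^3$. Nonexpansiveness of the solution map yields
$$\|\widehat\Sigma_{DA}u-\delta\Phi\iota x\|\le23\delta^2R^3. \tag{7}$$

**Step 3: what the method learns.** We simulate the method using at most $2k$ products of $Q$ or $Q^\top$ with vectors.

Let $\widetilde Q$ act as $Q$ on $T$ and as the identity elsewhere. Then $S=\widetilde QS^\circ\widetilde Q^\top$ with $S^\circ$ independent of $Q$. Every stored matrix is invariant under the translations of $A=\mathbb Z_5\times\mathbb Z_q$. The $T\times A$ block of an invariant matrix has the form $au^\top$.

The simulator represents each stored matrix as $\widetilde QX^\circ\widetilde Q^\top+X'$. Both $X^\circ$ and $X'$ are known and invariant, $X'$ is supported on penalized entries, and $QX^\circ_{TA}$ is known.

These data determine all penalized entries, because those that meet $T$ lie in $T\times A$ or its transpose. They also determine all inner products, since the cross terms involve only penalized entries. Free operations therefore preserve the representation without any query.

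For a spectral step, one product with $Q^\top$ gives $\widetilde Q^\top X'\widetilde Q$. The simulator computes $\varphi(X^\circ+\widetilde Q^\top X'\widetilde Q)$ and the eigenvalues. One product with $Q$ then completes the new representation. In particular, the $2k$ answers determine the $D\times A$ block of the output.

**Step 4: the adversary.** Let $\Pi$ be the cyclic shift on $\mathbb Z_n$. We use
$$Q=\operatorname{diag}(U_1,U_2)\cdot\frac12\begin{pmatrix}I+\Pi&I-\Pi\\I-\Pi&I+\Pi\end{pmatrix}\cdot\operatorname{diag}(V_1,V_2)^\top,$$
where $U_i,V_i\in O(n)$ all have zeroth column $e_0$.

After $j$ queries, the columns with indices in $[-2j,2j]$ are fixed in all four matrices. Given a query $Qa$, choose column $2j+1$ of each $V_i$ so that the corresponding half of $a$ lies in the span of the fixed columns. Then fix all remaining columns with indices in $[-2j-2,2j+2]$. The middle factor moves indices by at most one, so $Qa$ is now determined. Queries to $Q^\top$ are treated symmetrically.

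After $2k$ queries, column $m$ is still free. Complete all four matrices. Changing the sign of column $m$ of $V_2$ gives a second instance with the same answers.

By (6), $(1+z\zeta_{11})x=V_2\psi$, where $\big(I-\frac\omega4(2I+\Pi+\Pi^\top)\big)\psi=e_0$. Substitution verifies that
$$\psi_j=s^{-1}\sum_{l\in\mathbb Z}\theta^{|j+ln|},$$
so $\psi_m\ge\theta^m$. The two vectors $x$ thus differ by at least $2\theta^m/(5R^2)$. By (7), the error on one of the two instances is at least
$$\frac{\delta\theta^m}{5R^2}-23\delta^2R^3=\frac{\theta^{2m}}{2300R^7}.$$
Together with (5), this proves the theorem. ∎

## 5 Proposed Method

We now attain the exponent $2/5$. Assume $R\ge2$. Put $G(X)=\frac12\|X-S\|^2+g(X)$ and $Z_c=J(-S)\preceq I$. For $0<\nu\le1$, replace the barrier by the shifted Moreau envelope
$$\begin{aligned}b_\nu(X)&=\max_{Z\succ0}\Big\{d+\log\det Z-\langle Z,X\rangle-\frac\nu2\|Z-Z_c\|^2\Big\}\\&=\min_{\Sigma\succ0}\Big\{-\log\det\Sigma+\langle Z_c,\Sigma-X\rangle+\frac1{2\nu}\|\Sigma-X\|^2\Big\}.\end{aligned} \tag{8}$$
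The maximizer is $Z(X)=\nu^{-1/2}J(\nu^{-1/2}(\nu Z_c-X))$, and the minimizer is $Z(X)^{-1}=X+\nu(Z(X)-Z_c)$. One spectral step gives both $b_\nu(X)$ and $\nabla b_\nu(X)=-Z(X)$. Let $F_\nu=G+b_\nu\le F$.

Let $N$ be the least positive integer satisfying
$$N^{5/2}\ge200\bar R^2,\qquad\text{where }\bar R=12R\log_2(60N).$$
Then $400\le N=O((R\log R)^{4/5})$. Set
$$\xi=\nu R^2,\qquad\delta=\frac\xi{2N},\qquad r=\frac{4R}{\sqrt N},\qquad\text{so that }\nu r^2=32\delta.$$

The routine $\mathrm{Probe}(Y,X)$ returns $X$ if $\|Z(X)-Z(Y)\|\le r$. Otherwise it bisects the segment $[Y,X]$ until it finds a point $X'$ with $r/2\le\|Z(X')-Z(Y)\|\le r$, and returns $X'$.

**Algorithm 1: one phase, with parameter $\nu$ and initial incumbent $Y_0$**

Set $Y=Y_0$ and $\mathcal M=N^2I$. Let $\mathcal C$ be the space of symmetric matrices, with Gaussian measure $\pi=\mathcal N(Y_0,\sigma^2I)$, where $\sigma^2=\xi/(4N)$. Repeat the following round.

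1. Let $c$ be the centroid of $\pi$ restricted to $\mathcal C$. Put $X=\mathrm{Probe}(Y,Y+(c-Y)/N)$.
2. Let $\ell$ be the linearization of $b_\nu$ at $X$. Let $P$ minimize $G+\ell+\frac12\|\cdot-X\|_{\mathcal M}^2$, with minimum value $m$. Put $\Delta=X-P$ and $\mathcal H=(Z(Y)+rI)\otimes(Z(Y)+rI)$.
3. Perform the first applicable action.
   - **Cut.** If $m\ge F_\nu(Y)-\delta$, intersect $\mathcal C$ with $\{V:\langle\mathcal M\Delta,V-c\rangle\le0\}$.
   - **Metric update.** If $\|\Delta\|_{\mathcal H}>\|\Delta\|_{\mathcal M}$, add $y\langle y,\cdot\rangle$ to $\mathcal M$, where $y=\mathcal H\Delta/\|\Delta\|_{\mathcal H}$.
   - **Descent.** Otherwise let $P'=\mathrm{Probe}(Y,P)$. Put $Y'=P$ if $P'=P$, and $Y'=(Y+P')/2$ if not. While some current or past incumbent $Y_i$ violates
$$\nu\|Z(Y')-Z(Y_i)\|^2\le12\big(F_\nu(Y_i)-F_\nu(Y')\big), \tag{9}$$
replace $Y'$ by $(Y'+Y_i)/2$. Then make $Y'$ the incumbent $Y$.

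Stop after $C_1N\log R$ spectral steps, for a large absolute constant $C_1$, and return $Y$.

The full method starts from $Y_0=J(S)$ and runs phases with $\nu=1,\frac12,\frac14,\dots$, each starting from the previous result. It outputs $Z(Y)^{-1}$.

**Computation Costs.** This is a spectral method. The centroid lies in $Y_0$ plus the span of the cut normals, with coefficients determined by inner products. If $y_j$ are the metric updates so far, then $P$ is the soft thresholding, at level $W/(1+N^2)$, of
$$\frac{S+Z(X)+N^2X-\sum_jt_jy_j}{1+N^2},\qquad\text{where }t_j=\langle y_j,P-X\rangle.$$
Inner products and penalized entries determine the $t_j$. Both auxiliary problems have $O(N\log R)$ unknowns and are free in our model. We make no claim about their practical cost.

## 6 Convergence Analysis

Since $b_\nu$ is convex and $1/\nu$-smooth, its linearization $\ell$ at $X$ satisfies
$$b_\nu(Y)-\ell(Y)\ge\frac\nu2\|Z(Y)-Z(X)\|^2. \tag{10}$$
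Linearizing at a midpoint gives
$$F_\nu\Big(\frac{X+Y}2\Big)\le\frac{F_\nu(X)+F_\nu(Y)}2-\frac\nu8\|Z(X)-Z(Y)\|^2. \tag{11}$$

By (2), $\widehat Z=\widehat\Sigma^{-1}$ belongs to $\partial G(\widehat\Sigma)$. Nonexpansiveness of $J$ gives $\|\widehat Z-Z_c\|\le R$ and $\|\widehat\Sigma-J(S)\|\le R$. Compare $Z(X)$ with $\widehat Z$ in the strongly concave maximization (8), and use strong convexity of $G$. This yields
$$F_\nu(X)\ge F^*-\frac\xi2+\frac12\|X-\widehat\Sigma\|^2+\frac\nu2\|Z(X)-\widehat Z\|^2. \tag{12}$$

The next three lemmas concern a phase with $F_\nu(Y_0)\le F^*+10\xi$. By (12), every $Y$ with $F_\nu(Y)\le F_\nu(Y_0)$ satisfies
$$\|Y-\widehat\Sigma\|^2\le21\xi,\qquad\|Z(Y)-Z_c\|\le6R. \tag{13}$$

**Lemma 5.** *There are at most $21N$ descents and midpoint replacements in total, and the incumbent's value never increases.*

*Proof.* Define $b^Y$ by restricting the maximum in (8) to $\|Z-Z(Y)\|\le r$. On this set $Z\preceq Z(Y)+rI$, so the Hessian of $-\log\det Z$ is at least $\mathcal H^{-1}$. By conjugacy, $b^Y$ is $1$-smooth in the norm $\|\cdot\|_{\mathcal H}$. It has the same value and gradient as $b_\nu$ at every $V$ with $\|Z(V)-Z(Y)\|\le r$, including $Y$, $X$, and $P'$.

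In a descent round, therefore,
$$(G+b^Y)(P)\le m<F_\nu(Y)-\delta. \tag{14}$$
If $P'=P$, this gives $F_\nu(Y')\le F_\nu(Y)-\delta$. Otherwise convexity of $G+b^Y$ gives $F_\nu(P')\le F_\nu(Y)$. Then (11) gives $F_\nu(Y')\le F_\nu(Y)-\nu r^2/32=F_\nu(Y)-\delta$.

If (9) fails, put $a=F_\nu(Y_i)-F_\nu(Y')\ge\delta$. By (11), the replacement changes the value by at most $a/2-3a/2\le-\delta$. By (12), the total available decrease is at most $10.5\xi=21N\delta$. ∎

The purpose of (9) is to place all the Hessian bounds $\mathcal H$ of a phase below one operator with few large eigenvalues.

**Lemma 6.** *There are at most $3N$ metric updates, and $\log\det(\mathcal M/N^2)\le2N$ throughout.*

*Proof.* Write $Z_i=Z(Y_i)$ for the successive incumbents. For each dyadic scale $l$, define
$$V_l=\Big(\sum_j\big(Z_{(j+1)2^l}-Z_{j2^l}\big)^2\Big)^{1/2}.$$
Summing (9) gives $\|V_l\|^2\le126R^2$. The square root is operator monotone, so every increment at scale $l$ is at most $V_l$ in the semidefinite order.

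Each $Z_i-Z_0$ is a sum of at most one increment per scale, and there are at most $\log_2(42N)$ scales. With (13), this gives
$$Z_i\preceq I+\bar Z,\qquad\bar Z:=\big((Z_0-Z_c)^2\big)^{1/2}+\sum_lV_l,\qquad\|\bar Z\|\le\bar R.$$
Our parameters satisfy $(1+r)(2\bar R+1+r)\le3\bar R+3\bar R^2/\sqrt N\le N^2/8$. Hence every $\mathcal H$ in the phase obeys
$$\mathcal H\preceq\bar Z\otimes\bar Z+\tfrac18N^2I.$$

Obtain $\overline{\mathcal M}$ from $4\bar Z\otimes\bar Z+\frac12N^2I$ by raising all eigenvalues below $N^2$ to $N^2$. Since $\log(\frac12+x)\le x^2/2$,
$$\log\det(\overline{\mathcal M}/N^2)\le8\bar R^4/N^4\le N.$$
Each update has $\|y\|_{\mathcal H^{-1}}=1$, so $\|y\|_{\overline{\mathcal M}^{-1}}^2\le1/4$. It also has $\|y\|_{\mathcal M^{-1}}\ge\langle y,\Delta\rangle/\|\Delta\|_{\mathcal M}>1$, so it at least doubles $\det\mathcal M$.

After $t$ updates, $\mathcal M\preceq\overline{\mathcal M}+\sum_jy_j\langle y_j,\cdot\rangle$. Thus
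$$t\log2\le\log\det(\mathcal M/N^2)\le N+t/4,$$
which proves both claims. ∎

**Lemma 7.** *While $F_\nu(Y)>F^*+\xi$, at most $106N$ cuts occur, and $\pi(\mathcal C)\ge e^{-50N}$.*

*Proof.* Consider a cut with normal $U=\mathcal M\Delta\in\partial(G+\ell)(P)$. Put $a=\frac12\|U\|_{\mathcal M^{-1}}^2$. For every $V$,
$$(G+\ell)(V)\ge m+a+\langle U,V-X\rangle.$$
Taking $V=\widehat\Sigma$ and $V=Y$ gives
$$\langle U,X-\widehat\Sigma\rangle\ge a+\xi-\delta,\qquad\langle U,X-Y\rangle\ge a-\delta+b_\nu(Y)-\ell(Y).$$
Write $X=Y+s(c-Y)$ with $0<s\le1/N$, so that $c-X=(s^{-1}-1)(X-Y)$. If $s<1/N$, then (10) gives $b_\nu(Y)-\ell(Y)\ge4\delta$. Whether or not $s=1/N$, we obtain $\langle U,c-X\rangle\ge(N-1)(a-\delta)$. Adding the first inequality,
$$\langle U,c-\widehat\Sigma\rangle\ge Na+\frac\xi2\ge\sqrt{N\xi}\,\|U\|_{\mathcal M^{-1}}. \tag{15}$$
In particular, $U\ne0$. The final lower bound remains valid as $\mathcal M$ grows.

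After $t$ cuts with normals $U_j$, (15) shows that $\mathcal C$ contains $\widehat\Sigma+\mathcal K$, where
$$\mathcal K=\big\{V:|\langle U_j,V\rangle|\le\sqrt{N\xi}\,\|U_j\|_{\mathcal M^{-1}}\text{ for all }j\big\}.$$
Under $\mathcal N(0,\sigma^2N^2\mathcal M^{-1})$, each of these slabs extends two standard deviations in both directions. A centered Gaussian gives an intersection of symmetric slabs at least the product of their probabilities (Šidák 1967). So $\mathcal K$ has probability at least $0.95^t$.

Since $\mathcal M\succeq N^2I$, comparing densities with $\mathcal N(0,\sigma^2I)$ loses at most a factor $\det(\mathcal M/N^2)^{1/2}\le e^N$. Translating the symmetric set $\mathcal K$ by $\widehat\Sigma-Y_0$ loses at most $\exp(\|\widehat\Sigma-Y_0\|^2/(2\sigma^2))\le e^{42N}$, as is seen by averaging the densities at $V$ and $-V$.

On the other hand, every halfspace containing the centroid of a log-concave probability measure has mass at least $1/e$ (Lovász and Vempala 2007). Therefore
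$$e^{-43N}\,0.95^t\le\pi(\mathcal C)\le(1-1/e)^t.$$
Both claims follow. ∎

**Theorem 8.** *Let $\kappa\ge4$ and $0<\epsilon\le1/2$. On every instance of (1), the method returns a positive definite $\epsilon$-accurate matrix after*
$$O\big(\kappa^{2/5}(\log\kappa)^{9/5}\log(1/\epsilon)\big)$$
*spectral steps.*

*Proof.* Consider a phase with $F_\nu(Y_0)\le F^*+10\xi$. By Lemmas 5–7, it reaches $F_\nu(Y)\le F^*+\xi$ within $O(N)$ rounds and replacements. We check that each probe until then costs $O(\log R)$ steps.

Jensen's inequality for the Gaussian moment generating function gives
$$\|c-Y_0\|\le\sigma\sqrt{2\log(1/\pi(\mathcal C))}\le5R.$$
With (13), the first probed segment has length $O(R)$. For the second, take $\Gamma\in\partial g(Y)$. The $1$-strongly convex function $G+b^Y$ has the subgradient $(Y-J(S))+\Gamma+(Z_c-Z(Y))$ at $Y$, of norm at most $13R$. Thus (14) implies $\|P-Y\|\le26R$.

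During an unfinished bisection, $\|Z(\cdot)-Z(Y)\|$ is below $r/2$ at one endpoint and equals $r$ somewhere in the interval. At both points $Z=-\nabla b^Y$, and $\nabla b^Y$ is $(8R)^2$-Lipschitz by (13). The interval therefore has length at least $r/(128R^2)$, so $O(\log R)$ bisections suffice. The phase thus reaches its target within its budget.

At the end of the phase, (12) gives
$$\|Y-\widehat\Sigma\|^2\le3\xi,\qquad\|Z(Y)-Z_c\|\le(1+\sqrt3)R.$$
Hence $\|Z(Y)^{-1}-\widehat\Sigma\|\le5\sqrt\nu R$. The second formula in (8) also gives
$$F_{\nu/2}(Y)\le F_\nu(Y)+\frac\nu2\|Z(Y)-Z_c\|^2\le F^*+5\xi,$$
which is the starting condition of the next phase.

For the first phase, $J(S)$ minimizes $F-g$ and $g$ is $R$-Lipschitz, so $F_1(J(S))\le F^*+R^2$. Thus $O(\log(1/\epsilon))$ phases suffice, each with $O(N\log R)$ steps. ∎

The following corollary uses the same error measure as Theorem 3, so the two can be compared directly.

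**Corollary 9.** *Let $\kappa\ge4$. Given any feasible $\Gamma_0$, a spectral method finds $\Gamma$ with $\|\Gamma-\widehat\Gamma\|\le\frac15\|\Gamma_0-\widehat\Gamma\|$ in $O(\kappa^{2/5}\log^3\kappa)$ steps.*

*Proof.* Put $\Sigma_0=J(S-\Gamma_0)$, $\Gamma_1=\mathcal P_W(\Gamma_0+\Sigma_0)$, and $\eta=\|\Gamma_1-\Gamma_0\|$. The unit-step DPGM map is nonexpansive, so $\eta\le2\|\Gamma_0-\widehat\Gamma\|$. If $\eta=0$, then $\Gamma_0$ is optimal. If $\eta>1/(4R)$, use the usual start.

Otherwise put $Y_0=\Sigma_0+\Gamma_0-\Gamma_1$. Then $Y_0\succeq I/(4R)$ and $\Gamma_1\in\partial g(Y_0)$. So $F$ has the subgradient $\Sigma_0^{-1}-Y_0^{-1}$ at $Y_0$, of norm at most $8R^2\eta$. Hence $F(Y_0)\le F^*+32R^4\eta^2$, and we may start at $\nu=4R^2\eta^2$.

With either start, $O(\log R)$ phases give $\|\Sigma-\widehat\Sigma\|\le\eta/(100R^2)$. By (2) and (3), the matrix $\Gamma=S-\Sigma+\Sigma^{-1}$ is within $(1+8R^2)\eta/(100R^2)\le\eta/10$ of $\widehat\Gamma$. ∎

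## 7 Conclusion

For $d\le\kappa\le d^{5/2}$ and $\epsilon=\kappa^{-5}$, the worst-case number of spectral steps for PDSCE is $\kappa^{2/5}$ up to logarithmic factors. With fixed $\rho$ and $\tau$, a constant-factor contraction can require order $d^2$ iterations of DPGM and order $d$ iterations of any projected dual method. By contrast, $\widetilde O(d^{4/5})$ spectral steps always suffice.

These are worst-case results, and they are consistent with the fast convergence that Li, Xia, and Zhao observe on their test problems. We leave open whether Theorem 4 extends to uniform off-diagonal weights, and whether a simple practical method attains the exponent $2/5$.

## References

Axelsson, O.; and Lindskog, G. 1986. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48.

Beck, A.; and Teboulle, M. 2014. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42.

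Dalal, O.; and Rajaratnam, B. 2014. G-AMA: Sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034.

Defant, A.; and Junge, M. 2004. Maximal theorems of Menchoff–Rademacher type in non-commutative $L_q$-spaces. *Journal of Functional Analysis*, 206.

Dereziński, M.; Epperly, E. N.; and Meyer, R. A. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Greenbaum, A. 1979. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33.

Jiang, R.; and Mokhtari, A. 2023. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. arXiv:2306.02212.

Kyrillidis, A.; Mahabadi, R. K.; Tran-Dinh, Q.; and Cevher, V. 2014. Scalable sparse covariance estimation via self-concordance. In *AAAI*.

Li, F.; Xia, W.; and Zhao, Z. Positive definite sparse covariance estimation via dual space optimization.

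Liu, Y.; Zhao, H.; Xu, Y.; Yue, P.; and Fang, C. 2023. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

Lovász, L.; and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Nemirovsky, A. S. 1992. Information-based complexity of linear operator equations. *Journal of Complexity*, 8.

Obozov, M.; and Gasnikov, A. 2026. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

Rothman, A. J. 2012. Positive definite estimators of large covariance matrices. *Biometrika*, 99.

Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62.

Wei, Q.; and Zhao, Z. 2023. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Transactions on Signal Processing*, 71.
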